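# Adaptive Nonlinear Sketch: Logarithmically Many Passes from Any Starting Point with Effective Dimension Sketch Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive Newton sketch of Lacotte, Wang and Pilanci minimizes a self-concordant composite objective using sketches whose size follows the effective dimension of the Hessian. Its running time is nearly linear only if the initial optimality gap $\Delta$ is treated as a constant, because its bound on the number of passes over the data is proportional to $\Delta$. We make this dependence logarithmic. For a ridge regularizer, we sketch the objective itself rather than its quadratic model, and we choose the sketch size by a one-line test. The method returns a certified $\delta$-accurate solution after $O(\log(d\Delta/\delta))$ passes. Its sketch size is governed by a Gaussian width parameter $d_\star$, which we bound by pointwise effective dimensions, even for logarithmic barriers. For separable losses the total time is $\widetilde O(nd+nd_\star^2)$. For an arbitrary strongly convex self-concordant regularizer, a second method uses a number of gradients proportional to an effective dimension times one logarithm, and we prove a matching lower bound.

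## 1. Introduction

The subject of this paper is the composite problem
$$x^*:=\operatorname*{argmin}_{x\in\mathbb R^d}\{f(x):=f_0(x)+g(x)\},\tag{1}$$
where $f_0$ and $g$ are closed convex functions, twice continuously differentiable on open domains, and $\nabla^2g\succeq\mu I$. The leading example is a separable loss
$$f_0(x)=\sum_{i=1}^n\ell_i(a_i^\top x),\tag{2}$$
where the $a_i$ are the rows of $A\in\mathbb R^{n\times d}$ and $n\ge d$. A gradient then costs one pass over $A$, while a Newton step costs $O(nd^2)$ operations.

The Newton sketch (Pilanci & Wainwright, 2017) lowers this cost by compressing a square root of $\nabla^2f_0(x)$ with a random matrix. Lacotte, Wang & Pilanci (2021), henceforth LWP, related the sketch size to the effective dimensions
$$d_\mu(x):=\operatorname{tr}\big(\nabla^2f_0(x)(\nabla^2f_0(x)+\mu I)^{-1}\big),\qquad \bar d_\mu:=\sup_{f(x)\le f(x_0)}d_\mu(x),$$
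where $x_0\in\operatorname{dom}f$ is the starting point. Their main result (Theorem 3) concerns self-concordant $f_0$ and $g$. Without knowing $\bar d_\mu$, their method reaches accuracy $\delta$ at a linear rate with sketch size $\widetilde O(\bar d_\mu)$, or at a quadratic rate with sketch size $\widetilde O(d\bar d_\mu/\delta)$. The iteration count obtained in the proof is
$$O\big((\Delta+\log\bar d_\mu)\,T_{\rm loc}\big),\qquad\Delta:=f(x_0)-f(x^*),\tag{3}$$
with $T_{\rm loc}=\log(d/\delta)$ or $\log\log(d/\delta)$ respectively. The statement of the theorem absorbs $\Delta$ into the constant. For a sum of $n$ losses, however, $\Delta$ is often of order $n$, and the time guarantee becomes $\widetilde O(n^2d)$.

**Contributions.** Our main result, Theorem 2, replaces (3) by
$$O\big(\log(d\Delta/\delta)\big)$$
when $g$ is a ridge term $\frac\mu2\|x-v\|^2$, as it is in four of the five applications in LWP. The method is adaptive, its output carries a deterministic certificate, and its iteration count involves no condition number. Its sketch size is $\widetilde O(d_\star)$ for a width parameter $d_\star$.

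Theorem 1 bounds $d_\star$ by effective dimensions. In those four applications, with logistic regression started at the origin, it gives $d_\star=O((1+\bar d_\mu)\log 2n)$. For separable losses the running time is $\widetilde O(nd+nd_\star^2)$. This is nearly linear, however large $\Delta$ is, whenever $d_\star\le\sqrt d$.

We then treat the whole class considered by LWP, with $g$ arbitrary. Theorem 3 gives a method that uses $O((1+\hat d_\mu)\log((2+\Gamma)/\delta))$ gradients of $f_0$. Here $\Gamma:=\|\nabla f(x_0)\|^2/(2\mu)\ge\Delta$, and $\hat d_\mu\ge\bar d_\mu$ is an effective dimension that equals $\bar d_\mu$ in all five applications. Theorem 4 shows that this count is optimal for black-box access to $f_0$.

**Other related works.** Later analyses of the Newton sketch improve the embedding or the local rate (Dereziński et al., 2021; Na et al., 2023), or treat adaptivity for quadratic objectives (Lacotte & Pilanci, 2021). For general self-concordant functions, path following needs $\widetilde O(\sqrt\Delta)$ Newton steps (Dvurechensky & Nesterov, 2024). Interior-point methods solve tall dense problems in time $\widetilde O(nd+\operatorname{poly}(d))$ (van den Brand et al., 2020; Liu et al., 2025), with a polynomial in the ambient dimension.

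The step used in Section 3 is not new. It is the iterative dual random projection of Zhang et al. (2013), who analyzed it for low-rank data. Wang et al. (2017) identified it as a dual form of the iterative Hessian sketch, whose analysis through localized Gaussian widths is due to Pilanci & Wainwright (2016). For globally smooth losses, Lacotte et al. (2019) obtained linear convergence from data-dependent subspaces under a condition on the spectrum of $A$. What we add is the adaptive test and the bounds of Theorem 1, which need neither low rank nor global smoothness. The first of these bounds extends a link between width and degrees of freedom that is known for cones (Meyer & Woodroofe, 2000; Amelunxen et al., 2014).

Section 5 builds on the method of inscribed ellipsoids (Tarasov et al., 1988), regularized in the spirit of Lee et al. (2015). Gladin (2026) gives a cutting-plane method that adapts to low-dimensional gradient structure, whereas our assumption concerns each Hessian separately. Our lower bound combines the nested construction of Nemirovski & Yudin (1983) with local smoothing, as in Agarwal & Hazan (2018).

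### 1.1 Notations and background

Rescaling $x$ changes none of $\Delta$, $\Gamma$ and $d_\mu$, so **we take $\mu=1$**. We write $f^*=f(x^*)$, and $C$ denotes a large universal constant. The notation $\widetilde O$ hides logarithmic factors, and time is counted in exact arithmetic operations. Let $D_\varphi(y,x)=\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle$, and set
$$\phi(h):=D_{f_0}(x^*+h,x^*),\qquad\psi(h):=\phi(h)+\tfrac12\|h\|^2 .$$
Their Fenchel conjugates are $\phi^*$ and $\psi^*$. The Gaussian width of a set is $\mathcal W(\mathcal T)=\mathbb E\sup_{u\in\mathcal T}\langle u,\xi\rangle$, with $\xi\sim N(0,I)$.

A closed convex $C^3$ function $\varphi$ on an open domain is self-concordant if $|D^3\varphi(x)[h,h,h]|\le2\|h\|_{\nabla^2\varphi(x)}^3$. We use the following standard facts (Nesterov, 2004, Section 4.1), in which $t=\|y-x\|_{\nabla^2\varphi(x)}$.

* **(S1)** $D_\varphi(y,x)\ge t-\log(1+t)\ge(t-1)/2$.
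* **(S2)** If $t\le1/2$, then $y\in\operatorname{dom}\varphi$, $D_\varphi(y,x)\le t^2$ and $\nabla^2\varphi(y)\preceq4\nabla^2\varphi(x)$.
* **(S3)** In one variable, $\varphi''(y)\ge\varphi''(x)/(1+t)^2$.

### 1.2 Organization of the paper

Section 2 defines $d_\star$ and compares it with effective dimensions. Section 3 analyzes one sketched step and lists applications. Section 4 presents the adaptive method and the main theorem. Section 5 treats arbitrary regularizers. All proofs are in the appendices.

## 2. Preliminaries

In Sections 2–4, $g$ is a ridge term, and after a translation $g(x)=\frac12\|x\|^2$. Then $x^*=-\nabla f_0(x^*)$ and $\psi(h)=f(x^*+h)-f^*$. We fix a target accuracy $0<\delta\le\min\{1,\Delta\}$.

The sublevel sets of the Fenchel dual of (1), centered at its solution, are
$$\mathcal U_\rho:=\{u:\|u\|^2+2\phi^*(u)\le\rho^2\}.$$
They determine the sketch size through
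$$\boxed{\,d_\star:=1+\sup_{0<\rho^2\le2\Delta}\mathcal W(\mathcal U_\rho)^2/\rho^2\,}$$
Clearly $d_\star\le1+d$.

For an embedding $\Pi\in\mathbb R^{m\times d}$, write $E(v):=\|\Pi v\|^2-\|v\|^2$. We use either a matrix with independent $N(0,1/m)$ entries or a subsampled randomized Hadamard transform (SRHT) with rows sampled independently. The next lemma restates results of Liaw et al. (2017) for the former and of Oymak et al. (2018) for the latter.

**Lemma 1.** *Let $r\ge1$ and $p\in(0,1/2]$. Let $\mathcal T$ lie in the ball of radius $R$ about the origin, with $\mathcal W(\mathcal T)\le R\sqrt r$. With probability at least $1-p$,*
$$\|\Pi\|^2\le d\quad\text{and}\quad\sup_{v\in\mathcal T}|E(v)|\le R^2/400,$$
*if the number of rows is $m(r,p)=\lceil C(r+\log(1/p))\rceil$ in the Gaussian case, or $m(r,p)=\lceil Cr\log^2(1/p)\log^4(2d)\rceil$ for the SRHT. When $m(r,p)\ge d$, we take $\Pi=I$.*

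Our first theorem controls $d_\star$ by Hessians at individual points. Their leading eigenspaces may vary from point to point, and their eigenvalues may be unbounded.

**Theorem 1 (Width and effective dimension).**

*(a) For every $f_0$, we have $d_\star\le1+\sup_{x\in\operatorname{dom}f_0}d_\mu(x)$.*

*(b) Let $f_0$ have the form (2) with self-concordant $\ell_i$. Let $\tau_{\max}$ be the largest of the leverage scores $\tau_i=\ell_i''(a_i^\top x^*)\,a_i^\top\nabla^2f(x^*)^{-1}a_i$. Then*
$$d_\star=O\Big(1+d_\mu(x^*)+\min\Big\{\Delta\,\tau_{\max}\log2n,\ \sqrt{\Delta\,d_\mu(x^*)\log2n}\Big\}\Big).$$

*(c) If $f_0(x)=-\sum_{i=1}^n\log(b_i-a_i^\top x)$, then $d_\star=O((1+\bar d_\mu)\log2n)$.*

## 3. Effective dimension nonlinear sketch

Let $x\in\mathbb R^d$ be the current iterate, which need not lie in $\operatorname{dom}f$. The sketched problem is to minimize, over $y\in\mathbb R^m$,
$$q(y):=f_0(x+\Pi^\top y)+\tfrac12\|y+\Pi x\|^2.\tag{4}$$
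For a separable loss, $q$ depends on the data only through $Ax$ and the $n\times m$ matrix $A\Pi^\top$. Minimizing it therefore takes no further pass over $A$.

Call $y\in\operatorname{dom}q$ *admissible* if $\|\nabla q(y)\|\le\sqrt\delta/(100d)$. Given such a point, set
$$z:=x+\Pi^\top y,\qquad x^+:=-\nabla f_0(z),\qquad s:=x-x^+.\tag{5}$$
The step is *final* if $\|\nabla f(z)\|^2\le2\delta$. By strong convexity, this certifies that $f(z)-f^*\le\delta$. Otherwise, we check whether the embedding has preserved the length of the step:
$$\boxed{\,\|\Pi s\|^2\ge\tfrac{19}{20}\|s\|^2\,}\tag{6}$$

Write $e:=x-x^*$. The next lemma shows that passing this test implies progress. Beyond a bound on its norm, the embedding only has to behave well on the single vector $e$, which does not depend on it.

**Lemma 2 (Accepted steps contract).** *Suppose that $\|\Pi\|^2\le d$ and $E(e)\le\|e\|^2/20$. If the step is not final and satisfies (6), then*
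$$\|x^+-x^*\|\le\tfrac12\|e\|\qquad\text{and}\qquad\|e\|\ge\tfrac{2}{3}\sqrt\delta/d.$$

Conversely, the test is passed once the sketch is large enough.

**Lemma 3 (Large sketches are accepted).** *Let $\rho=\max\{\|e\|,\sqrt\delta/(2d)\}$. Suppose that $\|\Pi\|^2\le d$ and that $|E|\le\rho^2/100$ on $e+\mathcal U_\rho$. Then $q$ has a minimizer. Every admissible $y$ satisfies $\|s\|\le2\rho$ and $D_{f_0}(x^*,z)\le\rho^2$. If its step is not final, then $\rho=\|e\|$ and (6) holds.*

### 3.1 Some applications of the nonlinear sketch

**Example 1 (Ridge and logistic regression).** For least squares, $d_\mu(x)$ is constant. For the logistic loss it is largest at $x=0$, which we take as the starting point. In both cases Theorem 1(a) gives $d_\star\le1+\bar d_\mu$.

**Example 2 (Projection onto polyhedra and dual Lasso).** The barrier subproblems of these two applications in LWP consist of a logarithmic barrier and a ridge term. Theorem 1(c) applies for every strictly feasible starting point and every barrier parameter. No global smoothness constant exists here.

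**Example 3 (Balanced self-concordant losses).** Suppose that $\Delta=O(n)$ and that no leverage score exceeds a constant times their mean $d_\mu(x^*)/n$. Theorem 1(b) gives $d_\star=O(1+d_\mu(x^*)\log2n)$. Only the effective dimension at the solution matters.

The remaining application in LWP, portfolio optimization, has a barrier as its regularizer. It is covered by Section 5.

## 4. Adaptive nonlinear sketch

The adaptive method keeps a guess $r$ for $d_\star$ and doubles it after each unsuccessful step.

**Algorithm 1 (Adaptive nonlinear sketch).** *Input:* $x_0$, $\delta$ and $p\in(0,1)$. Set $x=x_0$ and $r=1$. For $t=1,2,\dots$:

1. Draw a fresh embedding $\Pi$ with $m(r,p/(2t^2))$ rows.
2. Look for an admissible point of (4). If none is found, double $r$ and go to the next iteration.
3. Compute $z$, $x^+$ and $s$ from (5). If the step is final, return $z$.
4. If (6) holds, set $x\leftarrow x^+$. Otherwise, double $r$.

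Step 2 may use any solver that succeeds under the hypotheses of Lemma 3, for instance exact minimization. For separable losses we use the cutting-plane method of Vaidya (1996), with the explicit budget given in Appendix A.4.

### 4.1 Time and memory space complexity guarantees

**Theorem 2 (Global guarantees of the adaptive nonlinear sketch).** *Any point $z$ returned by Algorithm 1 satisfies $f(z)-f^*\le\delta$. With probability at least $1-p$, the algorithm stops within*
$$\overline T:=\log_2\!\big(d\,d_\star\sqrt{\Delta/\delta}\big)+5$$
*iterations, and every sketch has at most $\overline m:=\min\{d,\ m(2d_\star,p/(2\overline T^2))\}$ rows.*

*Suppose further that $f_0$ has the form (2), and that each $\ell_i$ is either self-concordant or satisfies $\ell_i''\le1$ on $\mathbb R$. Suppose that the domains of the $\ell_i$ are known and that their derivatives cost $O(1)$ operations. Then each iteration makes two passes over $A$. With the SRHT, the total time on the same event is*
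$$O\Big(\overline T\,\big[\,nd\log2d+(n\overline m^2+\overline m^4)\,\mathcal L\,\big]\Big),$$
*where $\mathcal L=\log(2d\kappa(1+\Gamma)/\delta)$ and $\kappa=1+\sum_i\max\{1,\ell_i''(a_i^\top x_0)\}\|a_i\|^2$.*

When $n\ge\overline m^2$, which is the kind of regime assumed by LWP, the time is $\widetilde O(nd+nd_\star^2)$. Table 1 compares the guarantees.

**Table 1.** Orders of magnitude for $\Delta\ge1$ and large $n$. The bounds for Algorithm 1 require a ridge regularizer, and its time bound requires a separable loss.

| Method | Iterations | Sketch size | Time |
|---|---|---|---|
| LWP, linear rate | $(\Delta+\log\bar d_\mu)\log(d/\delta)$ | $\widetilde O(\bar d_\mu)$ | $\widetilde O(nd\Delta)$ |
| LWP, quadratic rate | $(\Delta+\log\bar d_\mu)\log\log(d/\delta)$ | $\widetilde O(d\bar d_\mu/\delta)$ | $\widetilde O(nd\Delta)$ |
| Path following | $\widetilde O(\sqrt\Delta)$ | – | at least $nd$ per iteration |
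| Algorithm 1 | $\log(d\Delta/\delta)$ | $\widetilde O(d_\star)$ | $\widetilde O(nd+nd_\star^2)$ |

The quadratic local rate of LWP can be kept. If $\Delta>1$, run Algorithm 1 with $\delta=1$ and start their method from its output. The new gap is at most $1$, and the new sublevel set lies inside the old one. Their Theorem 3 then holds in both modes with no hidden dependence on $\Delta$, at the price of $O(\log(2d\Delta))$ preliminary iterations.

The improvement has three limits. First, the sketch $A\Pi^\top$ occupies $O(n\overline m)$ memory, whereas a Newton sketch with $m$ rows occupies $O(md)$. Second, the term $nd_\star^2$ can make our method slower than that of LWP when $\Delta$ is small and $d_\star\gg\sqrt d$. Third, outside the cases covered by Theorem 1, we do not bound $d_\star$ by $\bar d_\mu$.

## 5. Arbitrary regularizers

We now let $f_0$ and $g$ be any self-concordant functions with $\nabla^2g\succeq I$. Define
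$$\hat d_\mu:=\sup\{d_\mu(x^*+h):\psi(h)\le\Delta\}.$$
Since $\psi(h)\le f(x^*+h)-f^*$, we have $\hat d_\mu\ge\bar d_\mu$. Equality holds if $g$ is a ridge term or if $f_0$ is quadratic, and hence in all five applications of LWP.

In this section we count evaluations of $f_0$ and $\nabla f_0$. We do not count work on auxiliary convex programs that involve only $g$ and stored vectors. Outside $\operatorname{dom}f_0$, an evaluation is assumed to return a separating hyperplane, such as a violated constraint of a barrier.

Move an affine function from $g$ to $f_0$ so that $g(x_0)=0$ and $\nabla g(x_0)=0$. Problem (1) is equivalent to minimizing $F(x,\tau):=f_0(x)+\tau$ over $Z:=\{(x,\tau):g(x)\le\tau\}$. Write $\hat x=(x,g(x))$.

Let $\widetilde H$ be a sketched Hessian satisfying
$$\tfrac12\nabla^2f(x_0)\preceq\widetilde H\preceq2\nabla^2f(x_0).\tag{7}$$
For $r\ge d_\mu(x_0)$, a Gaussian Newton sketch with $O(r+\log(2/p))$ rows satisfies (7) with probability at least $1-p$ (Cohen et al., 2016, Theorem 1). With $\Lambda=8\Gamma+2$, set
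$$|(x,\tau)|^2:=\|x\|^2+\frac{\delta}{9\Lambda^2}\big(x^\top\widetilde Hx+\tau^2\big),$$
and use coordinates on $\mathbb R^{d+1}$ in which this norm is Euclidean.

Given a polyhedron $P=\{z:\langle\nu_i,z\rangle\le b_i\text{ for all }i\}$, a center $c$ and a radius $\sigma$, consider the convex program
$$\Phi:=\min_{z\in Z,\ B\succ0}\Big\{\frac{|z-c|^2}{2\sigma^2}+\operatorname{tr}(B-I)-\log\det B\ :\ \langle\nu_i,z\rangle+\sigma|B\nu_i|\le b_i\ \text{ for all }i\Big\}.\tag{8}$$
It inscribes in $P$ an ellipsoid close to the ball of radius $\sigma$ about $c$. The quantity $\operatorname{tr}(I-B)$ measures in how many directions this ball has been compressed.

**Algorithm 2 (Regularized inscribed ellipsoids).** *Input:* $x_0$, $\delta\in(0,1]$, an integer $r$ and $\widetilde H$. Set $P=\mathbb R^{d+1}$, $x_{\rm best}=x_0$, $c=\hat x_0$ and $\sigma^2=\Gamma/(2^{15}r)$. Repeat, as long as (8) is feasible:

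1. Find a feasible pair $(z,B)$ for (8) whose value is within $1/(100(d+1))$ of $\Phi$.
2. If $\operatorname{tr}(I-B)>2^{17}r$, halve $\sigma$ and set $c=\hat x_{\rm best}$.
3. Otherwise, write $z=(x,\tau)$, evaluate $f_0$ at $x$, and update $x_{\rm best}$. Add to $P$ the cut $\langle\nabla F(z),\cdot-z\rangle\le0$. If $x\notin\operatorname{dom}f_0$, use the separating normal in place of $\nabla F(z)$.

**Theorem 3 (Guarantee for arbitrary regularizers).** *If (7) holds and $r\ge1+\hat d_\mu$, then $f(x_{\rm best})-f^*\le\delta$ after $Cr\log((2+\Gamma)/\delta)$ iterations of Algorithm 2.*

Knowledge of $\hat d_\mu$ is not needed. Run the algorithm for $r=1,2,4,\dots$, each time with this budget and a fresh sketch. With probability at least $1-p$, the best point found is $\delta$-accurate after $O((1+\hat d_\mu)\log((2+\Gamma)/\delta))$ evaluations. With $\delta=1$, this replaces the first phase of the Newton sketch, and the next result shows that the count cannot be improved.

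**Theorem 4 (Lower bound).** *Let $1\le r\le d$ be an integer and let $\Gamma_0\ge(2r)^C$. Consider a randomized method that learns about $f_0$ only through its value and derivatives of all orders at chosen points. There is a ridge-regularized instance with self-concordant $f_0$, $\sup_xd_\mu(x)\le r$ and $\Gamma\le\Gamma_0$, on which the method needs $\Omega(r\log\Gamma_0)$ points to reach gap $1$ with probability $1/2$.*

There is no conflict with Theorem 2. Algorithm 1 also evaluates $f_0$ at many points, but for separable losses nearly all of these evaluations use only the sketch.

## References

Agarwal, N. and Hazan, E. Lower bounds for higher-order convex optimization. *COLT*, 2018.

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.

van den Brand, J., Lee, Y. T., Sidford, A., and Song, Z. Solving tall dense linear programs in nearly linear time. *STOC*, 2020.

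Cohen, M. B., Nelson, J., and Woodruff, D. P. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016. arXiv:1507.02268.

Dereziński, M., Lacotte, J., Pilanci, M., and Mahoney, M. W. Newton-LESS: sparsification without trade-offs for the sketched Newton update. *NeurIPS*, 2021.

Dvurechensky, P. and Nesterov, Y. Improved global performance guarantees of second-order methods in convex minimization. arXiv:2408.11022, 2024.

Gladin, E. Dimension-adaptive accuracy certificates for convex optimization. arXiv:2610.11448, 2026.

Lacotte, J. and Pilanci, M. Fast convex quadratic optimization solvers with adaptive sketching-based preconditioners. arXiv:2104.14101, 2021.

Lacotte, J., Pilanci, M., and Pavone, M. High-dimensional optimization in adaptive random subspaces. *NeurIPS*, 2019.

Lacotte, J., Wang, Y., and Pilanci, M. Adaptive Newton sketch: linear-time optimization with quadratic convergence and effective Hessian dimensionality. *ICML*, 2021.

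Lee, Y. T., Sidford, A., and Wong, S. C. A faster cutting plane method and its implications for combinatorial and convex optimization. *FOCS*, 2015.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. A simple tool for bounding the deviation of random matrices on geometric sets. *Geometric Aspects of Functional Analysis*, 2017.

Liu, Y. P., Peng, R., Tang, C., Weng, A., and Yang, J. Adaptive matrix sparsification and applications to empirical risk minimization. Preprint, 2025.

Meyer, M. and Woodroofe, M. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.

Na, S., Dereziński, M., and Mahoney, M. W. Hessian averaging in stochastic Newton methods achieves superlinear convergence. *Mathematical Programming*, 2023.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

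Oymak, S., Recht, B., and Soltanolkotabi, M. Isometric sketching of any set via the restricted isometry property. *Information and Inference*, 2018.

Pilanci, M. and Wainwright, M. J. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 2016.

Pilanci, M. and Wainwright, M. J. Newton sketch: a near linear-time optimization algorithm with linear-quadratic convergence. *SIAM Journal on Optimization*, 2017.

Tarasov, S. P., Khachiyan, L. G., and Erlikh, I. I. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 1988.

Vaidya, P. M. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.

Wang, J., Lee, J. D., Mahdavi, M., Kolar, M., and Srebro, N. Sketching meets random projection in the dual. *Electronic Journal of Statistics*, 2017.

Zhang, L., Mahdavi, M., Jin, R., Yang, T., and Zhu, S. Recovering the optimal solution by dual random projection. *COLT*, 2013.

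## A. Proof of main results

### A.1 Proof of Theorem 1

Let $M(v)=\min_h\{\phi(h)+\frac12\|v-h\|^2\}$ be the Moreau envelope of $\phi$. Its conjugate is $\phi^*+\frac12\|\cdot\|^2$. The Fenchel–Young inequality therefore gives, for every $\sigma>0$,
$$\sup_{u\in\mathcal U_\rho}\langle u,\xi\rangle\le\frac{\rho^2}{2\sigma}+\frac{M(\sigma\xi)}{\sigma}.\tag{9}$$

**(a)** Let $\hat r=\sup_xd_\mu(x)$. By the inverse function theorem, $M$ is $C^2$ with $\nabla^2M(v)=H(I+H)^{-1}$, where $H$ is the Hessian of $\phi$ at the minimizing $h$. Hence $\operatorname{tr}\nabla^2M\le\hat r$. Gaussian integration by parts yields
$$\frac{d}{d\sigma}\mathbb EM(\sigma\xi)=\sigma\,\mathbb E\operatorname{tr}\nabla^2M(\sigma\xi)\le\sigma\hat r.$$
Since $M(0)=0$, we get $\mathbb EM(\sigma\xi)\le\sigma^2\hat r/2$. Taking expectations in (9) and optimizing over $\sigma$ gives $\mathcal W(\mathcal U_\rho)\le\rho\sqrt{\hat r}$.

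**A bound for separable losses.** Let $\alpha_i=\ell_i''(a_i^\top x^*)^{1/2}a_i$ and $H_*=\sum_i\alpha_i\alpha_i^\top$. For any $d\times d$ matrix $N$, put
$$K=\|I-N\|_F^2+\operatorname{tr}(N^\top H_*N),$$
and let $\beta\ge\max_i\|N^\top\alpha_i\|^2$. We claim that
$$d_\star=O(1+K+\Delta\beta\log2n).\tag{10}$$

Fix $\rho^2\le2\Delta$. Set $r=1+K+16\Delta\beta\log8n$, $\sigma=\rho/\sqrt r$ and $h=\sigma N\xi$. Each $\langle\alpha_i,h\rangle$ is a centered Gaussian variable with variance at most $1/(8\log8n)$. With probability at least $3/4$, all of them lie in $[-\frac12,\frac12]$, and then $\phi(h)\le h^\top H_*h$ by (S2). By Markov's inequality, with probability at least $3/4$,
$$h^\top H_*h+\tfrac12\|\sigma\xi-h\|^2\le4\sigma^2K.$$
So $M(\sigma\xi)\le4\sigma^2K$ with probability at least $1/2$, and the left side of (9) has a median at most $4.5\rho\sqrt r$. It is a $\rho$-Lipschitz function of $\xi$. Its standard deviation is thus at most $\rho$, and its mean is at most $5.5\rho\sqrt r$. This proves (10).

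**(b)** Note that $\tau_i=\alpha_i^\top(I+H_*)^{-1}\alp_i$ and $\sum_i\tau_i=d_\mu(x^*)$. For an integer $j\ge0$, let $J$ index the $j$ largest scores, or all of them if $j\ge n$. Let $P_J$ be the orthogonal projection onto the complement of the span of $\{(I+H_*)^{-1}\alpha_i:i\in J\}$, and take $N=(I+H_*)^{-1}P_J$. Then
$$\|I-N\|_F\le\sqrt{d_\mu(x^*)}+\sqrt j,\qquad\operatorname{tr}(N^\top H_*N)\le d_\mu(x^*).$$
Moreover, $N^\top\alpha_i=0$ for $i\in J$, and $\|N^\top\alpha_i\|^2\le\tau_i\le d_\mu(x^*)/(j+1)$ for $i\notin J$. Apply (10) with $j=0$ and with $j=\lfloor\sqrt{\Delta\,d_\mu(x^*)\log2n}\rfloor$.

**(c)** Now $\alpha_i=a_i/(b_i-a_i^\top x^*)$, so $\langle\alpha_i,h\rangle\le1$ on $\operatorname{dom}\psi$. Let $r=\lceil1+\bar d_\mu\rceil$ and $\beta=2^{13}r/\Delta$. Let $\lambda\in\mathbb R^n_+$ solve the penalized D-optimal design problem
$$\max_{\lambda\ge0}\ \log\det\Big(I+H_*+\sum_i\lambda_i\alpha_i\alpha_i^\top\Big)-\beta\sum_i\lambda_i .$$
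Put $N=(I+H_*+\sum_i\lambda_i\alpha_i\alpha_i^\top)^{-1/2}\preceq I$. Optimality gives $\|N\alpha_i\|^2\le\beta$, with equality when $\lambda_i>0$.

For the indices with $\lambda_i>0$, take the unit vectors $v_i=\beta^{-1/2}N\alpha_i$ and the weights $w_i=\beta\lambda_i$. They satisfy
$$\sum_iw_iv_iv_i^\top=I-N^2-NH_*N\preceq I.$$
Lemma 5, applied with $s_i=1$, $\sigma^2=1/\beta$ and $G=\Delta$, shows that $k:=\sum_iw_i<2^9r$. Since $(I-N)^2\preceq I-N^2$,
$$K\le k+2\operatorname{tr}(NH_*N)\le k+2d_\mu(x^*)=O(r).$$
The claim follows from (10). ∎

### A.2 Proof of Lemma 2

Let $\zeta=\nabla q(y)=y+\Pi s$. For $v\in\mathbb R^d$, define
$$b(v):=\langle v,e\rangle-\langle\Pi v,\Pi(e+v)-\zeta\rangle.$$
Expanding the squares verifies the identity
$$2b(v)+\|v\|^2+\|\Pi v-\zeta\|^2=E(e)-E(e+v)+\|\zeta\|^2.\tag{11}$$

Put $u=x^*-x^+=\nabla f_0(z)-\nabla f_0(x^*)$. Then $s=e+u$ and $z-x^*=e+\Pi^\top(\zeta-\Pi s)$. Since $u=\nabla\phi(z-x^*)$,
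$$b(u)=\langle u,z-x^*\rangle\ge\phi^*(u)=D_{f_0}(x^*,z)\ge0.\tag{12}$$

Next, $\nabla f(z)=z-x^+=(I-\Pi^\top\Pi)s+\Pi^\top\zeta$ has norm at most $d(\|s\|+\|\zeta\|)$. A step that is not final therefore satisfies
$$\|s\|\ge\sqrt\delta/d\ge100\|\zeta\|.\tag{13}$$

The test (6) says that $-E(s)\le\|s\|^2/20$. Combining it with (11)–(13),
$$\|u\|^2\le0.05\|e\|^2+0.0501\|s\|^2\le0.1502\|e\|^2+0.1002\|u\|^2.$$
Hence $\|u\|\le\|e\|/2$. The second claim follows from $\|s\|\le\frac32\|e\|$ and (13). ∎

### A.3 Proof of Lemma 3

Fix any $\zeta\in\mathbb R^m$ with $\|\zeta\|\le\rho/50$, define $b$ as above, and let $\mathcal V=\{v:\phi^*(v)\le b(v)\}$. This set contains $0$, and it is convex because $b$ is concave. For $v\in\mathcal V\cap\mathcal U_\rho$, identity (11) gives
$$2\phi^*(v)+\|v\|^2\le\Big(\frac2{100}+\frac1{2500}\Big)\rho^2\le\frac{\rho^2}{49}.\tag{14}$$

Suppose that some $v\in\mathcal V$ lies outside $\mathcal U_\rho$. The closed convex function $\phi^*$ is finite, hence continuous, on the segment $[0,v]$. Some point of this segment then makes the left side of (14) equal to $\rho^2$, a contradiction. So $\mathcal V\subseteq\mathcal U_\rho$, and (14) holds on all of $\mathcal V$.

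Suppose next that $x+\operatorname{range}(\Pi^\top)$ misses $\operatorname{dom}f_0$. By separation, there is $v\ne0$ with $\Pi v=0$ and $\langle v,h\rangle\le\langle v,e\rangle$ for all $h\in\operatorname{dom}\phi$. As $\phi\ge0$, we get $\phi^*(tv)\le t\langle v,e\rangle=b(tv)$ for all $t\ge0$. This contradicts the boundedness of $\mathcal V$. Thus $q$ is proper, closed and strongly convex, and it has a minimizer.

For an admissible $y$, take $\zeta=\nabla q(y)$, whose norm is at most $\rho/50$. By (12), $u\in\mathcal V$. Therefore $\|u\|\le\rho/7$, $\|s\|\le8\rho/7$ and $D_{f_0}(x^*,z)\le\rho^2$.

If the step is not final, (13) rules out $\rho=\sqrt\delta/(2d)$. So $\rho=\|e\|$ and $\|s\|\ge6\rho/7$. Since $s\in e+\mathcal U_\rho$, we obtain $E(s)\ge-\rho^2/100\ge-\|s\|^2/20$. ∎

### A.4 Proof of Theorem 2

**Iterations and sketch size.** We argue by induction, maintaining $\|e\|^2\le2\Delta$. This holds initially by strong convexity. As $\delta\le\Delta$, it implies that the radius in Lemma 3 satisfies $\rho^2\le2\Delta$.

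Condition on the past at iteration $t$.

* If $r<d_\star$, apply Lemma 1 to $\mathcal T=\{e\}$ with $R=\|e\|$. On the resulting event, the hypotheses of Lemma 2 on $\Pi$ hold.
* If $r\ge d_\star$, apply it to $\mathcal T=e+\mathcal U_\rho$ with $R=2\rho$. On the resulting event, the hypotheses of Lemma 3 hold. The step is then either final, or accepted with $E(e)\le\|e\|^2/100$.

The failure probabilities sum to at most $\sum_tp/(2t^2)\le p$. When no failure occurs, $r$ is doubled only while $r<d_\star$. So $r\le2d_\star$, and there are at most $\lceil\log_2d_\star\rceil$ doublings.

By Lemma 2, each accepted step at least halves $\|e\|$, which preserves the induction hypothesis. The $j$-th accepted step also requires
$$\tfrac23\sqrt\delta/d\le2^{1-j}\sqrt{2\Delta}.$$
There are therefore at most $\log_2(d\sqrt{\Delta/\delta})+3$ accepted steps. Adding the doublings and the final step gives $\overline T$.

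**The inner solver.** We use Vaidya's method in the following form. Suppose that a convex set in $\mathbb R^m$ lies in a known ball of radius $R_1$ and contains a ball of radius $R_0$. Given a separating hyperplane at every query outside the set, the method queries a point of the set within $O(m\log(2mR_1/R_0))$ steps. Each step costs $O(m^3)$ additional operations.

Assume the hypotheses of Lemma 3. Let $y^*$ minimize $q$, with associated $z$ and $s$. Then
$$\|y^*\|=\|\Pi s\|\le\sqrt{8d\Gamma},\qquad D_{f_0}(x^*,z)\le2\Gamma,\qquad D_{f_0}(x_0,x^*)\le\Gamma.$$
For a self-concordant scalar loss, (S1) and (S3) give $\ell''(t)\le(2+2D_\ell(t',t))^2\ell''(t')$. Using this twice, we obtain for both kinds of losses
$$\ell_i''(a_i^\top z)\le(2+4\Gamma)^4\max\{1,\ell_i''(a_i^\top x_0)\}.$$
Put $L=d\kappa(2+4\Gamma)^4$. By (S2), the ball of radius $1/(2\sqrt L)$ about $y^*$ lies in $\operatorname{dom}q$, and $I\preceq\nabla^2q\preceq4LI$ on it.

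Let $\varrho=\sqrt\delta/(400dL)$. The set $\{q\le q(y^*)+\varrho^2/2\}$ lies within distance $\varrho$ of $y^*$, so all its points are admissible. It contains the ball of radius $\varrho/(2\sqrt L)$ about $y^*$. Outside this set, either $\nabla q$ or a violated domain constraint gives a separating hyperplane, in time $O(nm)$.

An admissible point is therefore queried within $Cm\mathcal L$ steps. We stop the solver at the first admissible query, and report failure once this budget is spent. The budget is computable from the input.

**Total time.** One pass computes $Ax$ and $A\Pi^\top$ in $O(nd\log2d)$ operations, and a second computes $\nabla f_0(z)$. The inner solver costs $O((nm^2+m^4)\mathcal L)$. ∎

### A.5 Proof of Theorem 3

Write $U=f(x_{\rm best})$ and $z^*=(x^*,g(x^*))$. We bound the number of iterations during which $U>f^*+\delta$.

A query $z=(x,\tau)\in Z$ satisfies $F(z)\ge f(x)\ge U$ after the update. Hence $P\supseteq\{F\le U\}$ at all times. In particular, $P$ contains the ball of Lemma 6, so Lemma 7 applies. We use its notation for the exact solution of (8).

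**The radius controls the gap.** Let $c=\hat x_c$. We claim that
$$f(x_c)-f^*\le2^{15}r\sigma^2.\tag{15}$$
This holds initially, since $\Delta\le\Gamma$. As long as it holds, we have $\delta<2^{15}r\sigma^2$, and Lemma 6 gives
$$|c-z^*|^2\le3\cdot2^{15}r\sigma^2.\tag{16}$$

Suppose that step 2 is executed. By Lemma 7(b) and (16), $k\ge2^{16}r\ge Q(z^*)$. Lemma 7(a) then gives $\sum_iw_is_i(z^*)\le2k$.

Define the linear map $Lh=(h,-\nabla f_0(x^*)^\top h)$, and define $\alpha_i\in\mathbb R^d$ by $\alpha_i^\top h=\langle\nu_i,Lh\rangle$. We have $F(z^*+Lh)=f^*+\phi(h)$. Thus $\psi(h)\le U-f^*$ implies $z^*+Lh\in P$, that is, $\alpha_i^\top h\le s_i(z^*)$.

The range of $L$ is a hyperplane, and $|Lh|\ge\|h\|$. If $\nu=\sum_i\gamma_i\nu_i$ equals $Lh$ for some $h$, then
$$|\nu|^2=\Big(\sum_i\gamma_i\alpha_i\Big)^{\!\top}h\le\Big\|\sum_i\gamma_i\alpha_i\Big\|\,|\nu|.$$
As $B\preceq I$, it follows that $|\sum_i\gamma_iv_i|=\sigma|B\nu|\le\sigma\|\sum_i\gamma_i\alpha_i\|$.

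Lemma 5 therefore applies with $G=U-f^*\le\Delta$. It gives $U-f^*<2^{13}r\sigma^2=2^{15}r(\sigma/2)^2$, so (15) is preserved. In particular, there are $O(\log((2+\Gamma)/\delta))$ halvings.

**The number of cuts.** Index the cutting iterations by $t=1,\dots,N$, with parameters $c_t,\sigma_t$, optimal values $\Phi_t\ge0$, and traces $k_t\le2^{17}r+1$. Append one more program on the polyhedron of iteration $N$, with $c_{N+1}=z^\circ$ and $\sigma_{N+1}=\min\{\varrho,\sigma_N/2\}$. Here $z^\circ$ and $\varrho$ come from Lemma 6. The pair $(z^\circ,I)$ is feasible for this program, so $\Phi_{N+1}=0$.

If $\sigma_{t+1}=\sigma_t$, Lemma 7(b) gives $\Phi_{t+1}\ge\Phi_t+1/100$. Otherwise, $|c_{t+1}-c_t|^2=O(r\sigma_t^2)$ by (16) and Lemma 6, and Lemma 7(c) gives
$$\Phi_{t+1}\ge\Phi_t-O(r)\log(\sigma_t/\sigma_{t+1}).$$
The second case occurs at most $\log_2(\sigma_1/\sigma_{N+1})$ times. Summing over $t$ yields $N=O(r\log(\sigma_1/\sigma_{N+1}))$. Finally,
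$$\sigma_1/\sigma_{N+1}\le\max\big\{\sqrt\Gamma/\varrho,\ 2\sqrt{\Gamma/\delta}\big\},$$
which is polynomial in $(2+\Gamma)/\delta$. ∎

### A.6 Proof of Theorem 4

We work in $\mathbb R^r$; any further coordinates enter only through $g$. In this proof we do not normalize $\mu$. For an integer $\ell\ge400$, set
$$\epsilon=16^{-\ell},\qquad\zeta=\frac{\epsilon}{100r\ell},\qquad\chi=\frac{\zeta}{100r^2\ell},\qquad\lambda=\frac\epsilon{2r}.$$

**Construction.** A *node* is a pair $(i,j)$ with $1\le i\le r$ and $0\le j<\ell$. Each node has a uniform sign $s_{ij}$ and two exponential offsets $\xi^\pm_{ij}$ of mean $\zeta$, all independent. Put $c_{i0}=0$ and $c_{i,j+1}=c_{ij}-s_{ij}4^{-j}$. The two *pieces* of the node are
$$p^\pm_{ij}(x)=\tfrac8{15}16^{-j}\pm4^{-j}(x_i-c_{ij})-\xi^\pm_{ij}.$$
Its *true* piece is the one with sign $s_{ij}$. Let $h$ be the maximum of all true pieces.

Let $V_{ij}(x)=\frac8{15}16^{-j}+4^{-j}|x_i-c_{ij}|$. Then
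$$V_{ij}\ge8\epsilon,\qquad V_{i,j+1}\le V_{ij}-\tfrac1416^{-j}\le V_{ij}-4\epsilon.$$
By Markov's inequality, the event $\mathcal G$ that all offsets are at most $\epsilon$ has probability at least $0.98$. On $\mathcal G$, the larger piece of any node is at least $7\epsilon$ at every $x$, and it dominates all deeper pieces of the same coordinate.

At the point $x^\circ=(c_{i\ell})_i$, we have $s_{ij}(x^\circ_i-c_{ij})\le-\frac234^{-j}$. Hence $h(x^\circ)\le0$. Also $\lambda\|x^\circ\|^2\le\epsilon$.

Let $\tilde h$ be the convolution of $h$ with a smooth product density supported on $[-\chi,\chi]^r$, obtained by scaling a fixed bump function. It is convex and 1-Lipschitz, with $|\tilde h-h|\le\chi$ and $|D^3\tilde h[u,u,u]|=O(r\chi^{-2}\|u\|^3)$. Take $x_0=0$ and
$$f_0=K\big(\tilde h+\tfrac\lambda2\|\cdot\|^2\big),\qquad g=\tfrac{K\lambda}2\|\cdot\|^2,\qquad K=C_1r^2\chi^{-4}\lambda^{-3}.$$
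For a large constant $C_1$, the function $f_0$ is self-concordant. Moreover, $d_\mu\le r$, and $\Gamma\le K/(2\lambda)\le(r2^\ell)^{C_2}$ for a constant $C_2$. Since $f^*\le2K\epsilon$, every point with $h\ge7\epsilon$ has gap at least $4K\epsilon>1$.

**A simulated oracle.** Fix the method's internal randomness. Suppose that it makes $N\le r\ell/4$ queries, the last being its output.

The simulation *opens* the nodes of each coordinate in order of depth, and opening a node reveals its sign and both offsets. The two pieces of the first unopened node of each coordinate are *pending*. At a query $x$, as long as some pending piece exceeds all opened true pieces at $x$, we open the node of the largest pending piece. We then answer as if $h$ were the maximum of the opened true pieces.

Condition on the history of the simulation. All that is known about a pending piece is that it did not exceed certain revealed values. The unopened signs are therefore still uniform, and the pending offsets are independent exponentials conditioned on lower bounds. By memorylessness, when a query is answered, each pending piece is within $3\chi$ of the maximum with probability at most $3\chi/\zeta$. A union bound over all queries and pending pieces gives $6Nr\chi/\zeta\le0.015$.

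If this never happens and $\mathcal G$ holds, no unopened piece affects $\tilde h$ near any query. All simulated answers are then correct.

**Counting opened nodes.** Call an opening a *hit* if the piece that triggered it is true. Hits are independent fair coin tosses, and on $\mathcal G$ a hit ends the work on the current query. To open all $r\ell$ nodes on $\mathcal G$, we would thus need at most $r\ell/4$ hits in $r\ell$ tosses. By Chebyshev's inequality, this has probability at most $4/(r\ell)\le0.01$.

So, with probability at least $0.95$, the event $\mathcal G$ holds, the simulation is correct, and some node is still pending after the last query. The output then satisfies $h\ge7\epsilon$, and its gap exceeds $1$. Averaging over the method's randomness yields a fixed hard instance. Taking $\ell=\lfloor\log_2\Gamma_0/(2C_2)\rfloor$ completes the proof. ∎

## B. Auxiliary results

The first lemma turns constraints on a sublevel set into curvature at one of its points. Its proof is a touching argument in the manner of Aleksandrov's maximum principle, applied to the conjugate.

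**Lemma 4.** *Let $G>0$, and suppose that $\langle u_j,h\rangle\le1$ for $j=1,\dots,N$ whenever $\psi(h)\le G$. Then there are a point $h$ with $\psi(h)\le G$ and a set $J$ of at least $N/2$ indices such that*
$$\nabla^2\psi(h)\succeq\frac G{16N}\sum_{j\in J}u_ju_j^\top.$$

*Proof.* The conjugate $\psi^*$ is $C^2$ on $\mathbb R^d$, and $\nabla^2\psi^*(y)=\nabla^2\psi(h)^{-1}$ at $h=\nabla\psi^*(y)$. For $t\in[0,1]^N$, let $y(t)=\frac GN\sum_jt_ju_j$ and $h(t)=\nabla\psi^*(y(t))$.

We first show that $\psi(h(t))\le G$. The strictly concave function $\langle y(t),\cdot\rangle-\psi$ vanishes at $0$ and is maximal at $h(t)$. If $h(t)\ne0$, it is therefore positive on the segment $(0,h(t)]$. But it is nonpositive wherever $\psi=G$, so this segment does not reach the level $G$. It follows also that $0\le\psi^*(y(t))\le G$.

Now maximize
$$\psi^*(y(t))-\frac{8G}N\big\|t-\tfrac12\mathbf 1\big\|^2$$
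over the cube. The maximum is nonnegative, so a maximizer satisfies $\|t-\frac12\mathbf 1\|^2\le N/8$. Hence the set $J=\{j:0<t_j<1\}$ has at least $N/2$ elements.

Let $U_J$ be the matrix with columns $u_j$, $j\in J$. The second-order optimality condition in these coordinates reads
$$\frac{G^2}{N^2}\,U_J^\top\nabla^2\psi(h(t))^{-1}U_J\preceq\frac{16G}NI.$$
This is equivalent to the claim. ∎

**Lemma 5.** *Let $G,\sigma>0$, and let $r$ be an integer such that $1+d_\mu(x^*+h)\le r$ whenever $\psi(h)\le G$. Consider finitely many vectors $\alpha_i\in\mathbb R^d$, numbers $s_i$, unit vectors $v_i$ in a Euclidean space, and weights $w_i\ge0$ with sum $k$. Assume the following.*

1. *$\langle\alpha_i,h\rangle\le s_i$ whenever $\psi(h)\le G$, and $\sum_iw_is_i\le2k$.*
2. *$\sum_iw_iv_iv_i^\top\preceq I$.*
3. *$\|\sum_i\gamma_iv_i\|\le\sigma\|\sum_i\gamma_i\alpha_i\|$ for all $\gamma$ in a subspace of codimension at most one.*

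*Then $k<2^9r$ or $G<2^{13}r\sigma^2$.*

*Proof.* Suppose that both conclusions fail, and let $N=8r$. We select indices $i_1,\dots,i_N$ greedily, as in the Dvoretzky–Rogers lemma. Given $i_1,\dots,i_{j-1}$, the quantity
$$\frac{s_i}4+\frac k{2N}\sum_{l<j}\langle v_{i_l},v_i\rangle^2$$
has average at most $1$ under the weights $w_i/k$. Both terms are nonnegative. So some $i_j$ satisfies $s_{i_j}\le4$ and $\sum_{l<j}\langle v_{i_l},v_{i_j}\rangle^2\le2N/k$.

The Gram matrix of the selected $v_{i_j}$ differs from $I$ by at most $4N^2/k\le N/16$ in squared Frobenius norm. At most $N/4$ of its eigenvalues are therefore below $1/2$.

Apply Lemma 4 to $u_j=\alpha_{i_j}/4$, obtaining $h$ and $J$. Consider the coefficient vectors $\gamma\in\mathbb R^N$ that are supported on $J$, satisfy the linear condition of assumption 3, and are orthogonal to the eigenvectors with eigenvalues below $1/2$. They form a subspace of dimension at least $N/4-1=2r-1$, on which
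$$\Big\|\sum_j\gamma_ju_j\Big\|^2\ge\frac{\|\gamma\|^2}{32\sigma^2}.$$
Hence $\nabla^2\psi(h)=\nabla^2f_0(x^*+h)+I$ has at least $2r-1$ eigenvalues of size at least $G/(512N\sigma^2)\ge2$. This gives $d_\mu(x^*+h)\ge r-\frac12$, a contradiction. ∎

### B.1 Technical lemmas for the proof of Theorem 3

**Lemma 6.** *Assume (7). If $f(x)\le f(x_0)$, then $|\hat x-z^*|^2\le2(f(x)-f^*)+\delta$. Moreover, $Z\cap\{F\le f^*+\delta\}$ contains a ball of radius $\varrho=\delta^{3/2}/(9\Lambda^2)$ whose center $z^\circ$ satisfies $|z^\circ-z^*|^2\le\delta$.*

*Proof.* If $f(x)\le f(x_0)$, then
$$\tfrac12\|x-x_0\|^2\le D_f(x,x_0)\le\|\nabla f(x_0)\|\,\|x-x_0\|.$$
Hence $0\le g(x)\le D_f(x,x_0)\le4\Gamma$, and (S1) gives $\|x-x_0\|_{\nabla^2f(x_0)}\le\Lambda$. The same bounds hold for $x^*$. Thus
$$\|x-x^*\|_{\widetilde H}^2+(g(x)-g(x^*))^2\le9\Lambda^2,$$
and strong convexity gives the first claim.

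Let $z_1=(x_0,1)$. If $|(h,\tau)|\le\sqrt\delta/(9\Lambda)$, then $\|h\|\le\|h\|_{\nabla^2f(x_0)}\le\frac12$ and $|\tau|\le\frac13$. By (S2), $g(x_0+h)\le D_f(x_0+h,x_0)\le\frac14$. So $z_1+(h,\tau)\in Z$, and at this point
$$F\le f(x_0)+\tfrac12\sqrt{2\Gamma}+\tfrac14+\tfrac43\le f^*+\Lambda.$$
Also $|z_1-z^*|\le\sqrt{2\Gamma+1}+1\le\Lambda$. Contracting this ball toward $z^*$ by the factor $\delta/\Lambda$ proves the second claim. ∎

**Lemma 7.** *Suppose that $P$ contains a ball centered in $Z$. Let $(z,B)$ solve (8), and put $k=\operatorname{tr}(I-B)$ and $Q(y)=|y-c|^2/(2\sigma^2)$. Scale the constraints so that the $v_i:=\sigma B\nu_i$ are unit vectors, and let $s_i(y)=b_i-\langle\nu_i,y\rangle$.*

*(a) There are weights $w_i\ge0$ with $\sum_iw_iv_iv_i^\top=I-B$ such that, for all $y\in Z$,*
$$\sum_iw_is_i(y)+Q(z)+\frac{|y-z|^2}{2\sigma^2}\le k+Q(y).\tag{17}$$

*(b) Let $(z',B')$ be feasible, with value within $1/(100(d+1))$ of $\Phi$. Then $|\operatorname{tr}(I-B')-k|\le1$, and any cut through $z'$ raises the optimal value by at least $1/100$.*

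*(c) The program with a polyhedron $P'\subseteq P$, a center $c'$ and a radius $\theta\sigma$, where $0<\theta\le1/2$, has value*
$$\Phi'\ge\Phi-2Q(c')-k\log(1/\theta).$$

*Proof.* **(a)** The objective is coercive and Slater's condition holds, so a solution and multipliers $w_i\ge0$ exist. With $W=\sum_iw_iv_iv_i^\top$, stationarity in $B$ reads
$$\tfrac12(WB^{-1}+B^{-1}W)=B^{-1}-I.$$
The unique solution of this Lyapunov equation is $W=I-B$. In particular, $B\preceq I$ and $\sum_iw_i=k$.

Complementary slackness gives $s_i(z)=1$ whenever $w_i>0$. Optimality in $z$ then gives $\sum_iw_is_i(y)\le k+\langle z-c,y-z\rangle/\sigma^2$ for $y\in Z$, which is (17).

**(b)** Consider any feasible pair $(z',B')$ of value at most $\Phi+\eta$, where $\eta\le1/100$. Write $z'=z+\sigma Bh$ and $B'^2=BX^2B$ with $X\succ0$. Then $B'$ and $XB$ have the same singular values, and $\sigma|B'\nu_i|=|Xv_i|$. Therefore
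$$\operatorname{tr}B'\ge\operatorname{tr}(XB),\qquad\det B'=\det X\det B,\qquad\epsilon_i:=s_i(z')-v_i^\top Xv_i\ge0.$$
Substituting these relations and (17) into the objective gives
$$\eta\ge\sum_iw_i\epsilon_i+\tfrac12|Bh|^2+\operatorname{tr}(X-I)-\log\det X.$$
The eigenvalues of $X$ thus lie in $[0.85,1.15]$. On this interval $t-1-\log t\ge(t-1)^2/3$, so $\|X-I\|_F\le\sqrt{3\eta}\le0.18$. Also $|Bh|\le0.15$. The triangle inequality for the nuclear norm gives
$$|\operatorname{tr}B'-\operatorname{tr}B|\le\sqrt{d+1}\,\|X-I\|_F\le\sqrt{3(d+1)\eta},$$
which proves the first claim.

When $w_i>0$, we have $\langle v_i,h\rangle=-\epsilon_i-v_i^\top(X-I)v_i$. Using $I=B+W$, $W\preceq I$ and the Cauchy–Schwarz inequality,
$$|h|^2=\langle h,Bh\rangle+\sum_iw_i\langle v_i,h\rangle^2\le|h|\Big(|Bh|+\sum_iw_i\epsilon_i+\|X-I\|_F\Big).$$
Hence $|h|\le0.34$.

Let $(z'',B'')$ be another feasible pair of value at most $\Phi+1/100$. Applying these bounds to both pairs, we get for every $\nu\ne0$
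$$\langle\nu,z'-z''\rangle\le0.68\,\sigma|B\nu|<0.85\,\sigma|B\nu|\le\sigma|B''\nu|.$$
So every such pair violates the constraint arising from a cut through $z'$.

**(c)** Let $\Omega=B^{-1}-I\succeq0$, so that $\Phi=Q(z)-k+\log\det(I+\Omega)$. Let $(z',B')$ be feasible for the new program. Then $s_i(z')\ge\theta\,v_i^\top B'B^{-1}v_i$, and (17) gives
$$Q(z')\ge Q(z)-k+\theta\operatorname{tr}(B'\Omega).$$
Since $\theta\le1/2$, we also have $Q(z')\le|z'-c'|^2/(2\theta^2\sigma^2)+2Q(c')$. Combining the two inequalities and minimizing over $B'\succ0$,
$$\Phi'\ge Q(z)-k-2Q(c')+\log\det(I+\theta\Omega).$$
The last term is convex in $\log\theta$, and its derivative in $\log\theta$ at $\theta=1$ is $\operatorname{tr}(\Omega(I+\Omega)^{-1})=k$. It is therefore at least $\log\det(I+\Omega)-k\log(1/\theta)$. ∎
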